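\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Proof for Online Variance Reduction with Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The VRM algorithm of Borsos, Curi, Levy and Krause learns how to mix $k$ importance sampling distributions from one observed loss per round. Their main theorem bounds its expected regret against a non-oblivious adversary by $\tO(k^{3/8}c^{1/5}LT^{4/5})$. We give a short, self-contained proof of this theorem. One supermartingale accounts for both the Newton step and the sampling noise, and averaging it over the simplex accounts for the best weights in hindsight. The proof needs no Hessians, no concentration theorem and no imported regret bound. It also improves the dependence on the horizon to $T^{3/4}$.
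\end{abstract}

\section{Introduction}

Stochastic solvers for empirical risk minimization estimate an average of $n$ losses by sampling, and their speed depends on the variance of the estimate. \citet{borsos2019} proposed to sample from a mixture of $k$ fixed distributions and to learn the mixture weights online. Their algorithm, Variance Reduction with Mixtures (VRM), runs the Online Newton Step (ONS) on importance-weighted gradients. Their main result (Theorem~5 there) states that, with suitable parameters,
\begin{equation}\label{eq:target}
\E[\regret_T]=\tO\big(k^{3/8}c^{1/5}LT^{4/5}\big),
\end{equation}
where $L$ bounds the squared losses and $c/n$ bounds the sampling probabilities. The bound does not depend on $n$, the losses may react to past samples, and the competing weights are chosen after the whole run is known.

\paragraph{Why another proof?} The original argument has several stages. It establishes exp-concavity of the estimated costs through their Hessians and invokes the ONS regret theorem. It then pays for restricting the simplex, for both the estimated and the true costs. Finally, it compares the two optima using a conditional variance computation, Freedman's inequality and a separate bound on the failure event. This last stage causes the exponent $4/5$. In the arXiv version it also contains a gap, which we describe in Appendix~\ref{app:examples}.

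We never compare the two optima, nor do we bound the regret on the estimated costs. Instead, we put the \emph{true} regret in an exponent, next to the usual ONS potential. A scalar inequality shows that the result does not grow in expectation. In summary, we:
\begin{itemize}
\item prove \eqref{eq:target} for VRM from a one-round calculation and a volume comparison,
\item obtain from the same proof the bound $\mathcal{O}(L(kc)^{1/4}T^{3/4}\log T)$ when the initial weights lie in the restricted simplex, as the original analysis presumes,
\item cover the short horizons for which the uniform initial weights of VRM lie outside that set.
\end{itemize}

\textbf{Related Work:}~
The analysis of \citet{borsos2019} follows the outline of \citet{borsos2018}, who learn unrestricted sampling distributions with regret $\tO(Ln^{1/3}T^{2/3})$. We know of no later work that reproves \eqref{eq:target}.

The ingredients of our proof are classical. The projection and determinant estimates are those of \citet{hazan2007}. Our potential contains the reciprocal of a Gaussian density, in line with the view of ONS as exponential weights \citep{hoeven2018}. Averaging supermartingales is the method of mixtures \citep{robbins1970}. Shrinking the simplex towards the optimum is the device by which \citet{blum1999} analyze the universal portfolios of \citet{cover1991}.

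Closest to our argument are two analyses of second-order methods with stochastic losses. \citet{koolen2016} absorb the quadratic term of a regret bound into an exponential moment, for a fixed comparator that is optimal in conditional expectation in every round. Lemma~\ref{lem:super} uses the same idea. \citet{wintenberger2021} bounds the stochastic regret of ONS under a curvature condition, by combining the deterministic ONS analysis with a self-normalized martingale inequality and a Poissonian inequality. Verifying his condition for VRM and applying his theorem is another route to the exponent $3/4$. Our contribution is the direct proof, in which a single supermartingale replaces these separate estimates. We use none of the results above as a black box.

\section{Problem Setup}

We are given distributions $p_1,\dots,p_k$ on $[n]$, with $k\ge2$, and write $p(i)=(p_1(i),\dots,p_k(i))$. As in VRM's specification, $p_k$ is uniform. In round $t\in[T]$, the player picks $w_t$ in the probability simplex $\Delta_k$. The adversary, who may randomize and use the entire past, picks $\ell_t\in\mathbb{R}^n$. The player then draws $I_t=i$ with probability $w_t^\intercal p(i)$ and sees only $\ell_t(I_t)$. The cost and the regret are
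\[
f_t(w)=\sum_{i=1}^n\frac{\ell_t^2(i)}{w^\intercal p(i)},\qquad
\regret_T=\frac1{n^2}\Big(\sum_{t=1}^Tf_t(w_t)-\min_{u\in\Delta_k}\sum_{t=1}^Tf_t(u)\Big).
\]
We set $0/0=0$ and $a/0=\infty$ for $a>0$, so the minimum is attained.

\paragraph{Assumption 1} There are $L>0$ and $c\ge1$ such that $\ell_t^2(i)\le L$ and $p_j(i)\le c/n$ for all $t,i,j$.

\medskip
Algorithm~\ref{alg:vrm} restates VRM. It projects onto the restricted simplex $\Delta_k'=\{w\in\Delta_k: w(k)\ge\gamma\}$, in a norm of the form $\|x\|_H^2=x^\intercal Hx$. The vector $g_t$ is the gradient at $w_t$ of the importance-weighted estimate of $f_t$.

\begin{algorithm}[h]
\caption{VRM \citep{borsos2019}}\label{alg:vrm}
\begin{algorithmic}[1]
\REQUIRE distributions $p_1,\dots,p_k$, parameters $\gamma,\beta,\varepsilon$
\STATE $w_1=(1/k,\dots,1/k)$, \ $H_0=\varepsilon\Id$
\FOR{$t=1,\dots,T$}
\STATE draw $I_t\sim w_t^\intercal p$ and set $g_t=-\ell_t^2(I_t)\,p(I_t)/(w_t^\intercal p(I_t))^3$
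\STATE $H_t=H_{t-1}+g_tg_t^\intercal$
\STATE $w_{t+1}=\argmin_{w\in\Delta_k'}\|w-(w_t-\beta^{-1}H_t^{-1}g_t)\|_{H_t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let us remove the scale from the problem. Define
\[
a_t(i)=\frac{\ell_t^2(i)}{L},\qquad q_w(i)=n\,w^\intercal p(i),\qquad
F_t(w)=\frac{f_t(w)}{n^2L}=\frac1n\sum_{i=1}^n\frac{a_t(i)}{q_w(i)}.
\]
Then $a_t(i)\in[0,1]$, and $q_w(i)\in[\gamma,c]$ for $w\in\Delta_k'$. We have $\regret_T=LR^*$, where
\[
R_t(u)=\sum_{s=1}^t\big(F_s(w_s)-F_s(u)\big),\qquad R^*=\max_{u\in\Delta_k}R_T(u).
\]
Throughout, we take $\gamma\in(0,1/4]$ and
\begin{equation}\label{eq:params}
\eta=\frac{\gamma^3}{3c},\qquad \beta=\frac{\eta}{n^2L},\qquad \varepsilon=\beta^{-2}.
\end{equation}
With $z_t=\beta g_t$ and $A_t=\beta^2H_t$, the algorithm reads
\[
z_t=-\frac{\eta\,a_t(I_t)\,np(I_t)}{q_{w_t}(I_t)^3},\qquad A_t=A_{t-1}+z_tz_t^\intercal,\qquad A_0=\Id,
\]
and $w_{t+1}$ is the projection of $w_t-A_t^{-1}z_t$ onto $\Delta_k'$ in the norm $\|\cdot\|_{A_t}$.

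Our lemmas concern this recursion started from any fixed $w_1\in\Delta_k'$ and any fixed $A_0\succeq\Id$. Section~\ref{sec:init} treats the case in which the uniform weights are not in $\Delta_k'$.

\section{Fixed Comparator Setting}

We first compete with weights $u$ that are fixed before the game starts. Let $\E_t$ denote expectation conditional on everything that precedes the draw of $I_t$, including $\ell_t$.

\begin{lemma}\label{lem:super}
For every fixed $u\in\Delta_k'$, the process
\[
M_t=\frac{\exp\big(\eta R_t(u)+\frac12\|w_{t+1}-u\|_{A_t}^2\big)}{\sqrt{\det A_t}}
\]
satisfies $\E_t[M_t]\le M_{t-1}$.
\end{lemma}

\begin{proof}
Let $r=F_t(w_t)-F_t(u)$ and $y=z_t^\intercal(w_t-u)$. Projecting onto $\Delta_k'$ does not increase the distance to $u$, so
\begin{align*}
\|w_{t+1}-u\|_{A_t}^2&\le\|w_t-u-A_t^{-1}z_t\|_{A_t}^2\\
&=\|w_t-u\|_{A_{t-1}}^2+y^2-2y+z_t^\intercal A_t^{-1}z_t.
\end{align*}
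Moreover, $\det A_{t-1}/\det A_t=1-z_t^\intercal A_t^{-1}z_t\le\exp(-z_t^\intercal A_t^{-1}z_t)$. Hence
\begin{equation}\label{eq:ratio}
M_t/M_{t-1}\le e^{\eta r}\,e^{-y+y^2/2}.
\end{equation}
Abbreviate $a=a_t(I_t)$, $q=q_{w_t}(I_t)$ and $v=q_u(I_t)$, so that $y=\eta a(v-q)/q^3$. Since $q,v\in[\gamma,c]$, the choice of $\eta$ gives $|y|\le1/3$ and
\[
3y^2=\frac{3\eta av}{q^3}\cdot\frac{\eta a(v-q)^2}{q^3v}\le\frac{\eta a(v-q)^2}{q^3v}=y-\frac{yq}{v}.
\]
We apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to $x=-y+y^2/2$. As $x^2\le2y^2$,
\[
e^{-y+y^2/2}\le1-y+3y^2\le1-\frac{yq}{v}=1-\frac{\eta}{q}\Big(\frac aq-\frac av\Big).
\]
Point $i$ is drawn with probability $q_{w_t}(i)/n$, so the right-hand side has conditional mean exactly $1-\eta r$. Since $r$ is determined before the draw, \eqref{eq:ratio} yields $\E_t[M_t]/M_{t-1}\le e^{\eta r}(1-\eta r)\le1$.
\end{proof}

\section{The Non-Oblivious Setting}

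The best weights in hindsight are random and may lie outside $\Delta_k'$. One observation resolves both difficulties: whatever the losses turn out to be, at least a fraction $\gamma^k$ of $\Delta_k'$ is nearly optimal. Let $\mu$ be the uniform probability measure on $\Delta_k'$.

\begin{lemma}\label{lem:volume}
For every realization of the game,
\[
e^{\eta(R^*-4\gamma T)}\le\gamma^{-k}\int e^{\eta R_T(u)}\,\mu(du).
\]
\end{lemma}

\begin{proof}
Let $u_*$ minimize $F=\sum_{t=1}^TF_t$ over $\Delta_k$, and let $e_k=(0,\dots,0,1)$. Since $p_k$ is uniform, $F(u_*)\le F(e_k)\le T$. The set
\[
S=\gamma e_k+(1-2\gamma)u_*+\gamma\Delta_k
\]
lies in $\Delta_k'=\gamma e_k+(1-\gamma)\Delta_k$ and has measure $\mu(S)=(\gamma/(1-\gamma))^{k-1}\ge\gamma^k$. Every $u\in S$ satisfies $q_u\ge(1-2\gamma)q_{u_*}$. Using $\gamma\le1/4$, we get
\[
F(u)\le\frac{F(u_*)}{1-2\gamma}\le(1+4\gamma)F(u_*)\le F(u_*)+4\gamma T.
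\]
Thus $R_T(u)\ge R^*-4\gamma T$ on $S$, and integrating over $S$ gives the claim.
\end{proof}

The measure $\mu$ does not depend on the losses, so we can average Lemma~\ref{lem:super} over it. Below, $\|A_0\|$ is the spectral norm.

\begin{lemma}\label{lem:regret}
For any start $w_1\in\Delta_k'$ and $A_0\succeq\Id$,
\[
\E[R^*]\le4\gamma T+\frac1\eta\Big(\|A_0\|+k\log\frac{\sqrt{1+kT}}{\gamma}\Big).
\]
\end{lemma}

\begin{proof}
The entries of $z_t$ are at most $\eta c/\gamma^3\le1$ in absolute value. Hence $z_tz_t^\intercal\preceq k\Id\preceq kA_0$ and $\det A_T\le(1+kT)^k\det A_0$. For $u\in\Delta_k'$, the inequalities $\E[M_T]\le M_0$ and $\|w_1-u\|_2^2\le2$ now give
\[
\E\big[e^{\eta R_T(u)}\big]\le(1+kT)^{k/2}e^{\|A_0\|}.
\]
Integrating over $u$ and using Lemma~\ref{lem:volume}, we obtain
\[
\E\big[e^{\eta(R^*-4\gamma T)}\big]\le\gamma^{-k}(1+kT)^{k/2}e^{\|A_0\|}.
\]
Jensen's inequality completes the proof.
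\end{proof}

It remains to choose $\gamma$.

\begin{theorem}\label{thm:main}
Let $T\ge3$ and $\gamma=\min\{1/4,(kc/T)^{1/4}\}$. Under Assumption~1, VRM with the parameters \eqref{eq:params}, started from any $w_1\in\Delta_k'$, satisfies
\[
\E[\regret_T]\le16L\gamma T\log T\le16Lk^{1/4}\min\big\{c^{1/4}T^{3/4},\,c^{1/5}T^{4/5}\big\}\log T.
\]
\end{theorem}

\begin{proof}
If $\gamma=1/4$, then $R^*\le\sum_tF_t(w_t)\le T/\gamma=16\gamma T$. Otherwise $T>256kc$, so $\sqrt{1+kT}\le T$ and $1/\gamma\le T$, while $1/\eta=3\gamma T/k$. Lemma~\ref{lem:regret} with $A_0=\Id$ then bounds $\E[R^*]$ by
\begin{equation}\label{eq:tuned}
4\gamma T+\frac{3\gamma T}{k}(1+2k\log T)\le13\gamma T\log T.
\end{equation}
For the second inequality, put $s=\min\{1,c/T\}$ and note that $\gamma\le k^{1/4}s^{1/4}\le k^{1/4}s^{1/5}$.
\end{proof}

The uniform weights belong to $\Delta_k'$ as soon as $T\ge k^5c$, so this proves \eqref{eq:target} for all such horizons. The original analysis also needs $w_1\in\Delta_k'$. With its choice $\gamma=k^{3/8}c^{1/5}T^{-1/5}$, this means $T\ge k^{55/8}c$. Theorem~\ref{thm:main} therefore already covers every horizon to which that analysis applies.

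\section{Uniform Initialization}\label{sec:init}

For shorter horizons, the first round of Algorithm~\ref{alg:vrm} may be played outside $\Delta_k'$. The bound \eqref{eq:target} still holds, without any change to the algorithm.

\begin{theorem}\label{thm:uniform}
Let $T\ge3$, and choose the parameters as in Theorem~\ref{thm:main} with $\bar c=\max\{c,\sqrt k\}$ in place of $c$. Under Assumption~1, Algorithm~\ref{alg:vrm} satisfies
\[
\E[\regret_T]\le kL+16Lk^{3/8}\min\big\{c^{1/4}T^{3/4},\,c^{1/5}T^{4/5}\big\}\log T.
\]
\end{theorem}

\begin{proof}
Assumption~1 also holds with $\bar c$. Since $\gamma\le k^{3/8}\min\{1,c/T\}^{1/4}$, it suffices to show $\E[R^*]\le k+16\gamma T\log T$.

Write $q(i)=q_{w_1}(i)=\|np(i)\|_1/k\ge1/k$. Then $F_1(w_1)\le k$, so $R^*\le k+R'$, where $R'$ is the analogue of $R^*$ for rounds $2,\dots,T$. These rounds are played in $\Delta_k'$, so $R'\le T/\gamma$. This settles the case $\gamma=1/4$.

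Let $\gamma<1/4$. The event $q(I_1)<\gamma^2$ has probability at most $\gamma^2$, so it contributes at most $\gamma T$ to $\E[R']$. On its complement, we condition on the first round and apply Lemma~\ref{lem:regret} from the start $(w_2,A_1)$. As $\|A_1\|=1+\|z_1\|_2^2$, this gives the bound \eqref{eq:tuned} plus $\|z_1\|_2^2/\eta$. Since $\|z_1\|_2\le\eta k/q(I_1)^2$, the extra term contributes at most
\[
\sum_{i:\,q(i)\ge\gamma^2}\frac{q(i)}{n}\cdot\frac{\eta k^2}{q(i)^4}\le\frac{\eta k^2}{\gamma^6}=\frac{k^2}{3\bar c\gamma^3}\le\frac{k\bar c}{\gamma^3}=\gamma T.
\]
Altogether, $\E[R']\le13\gamma T\log T+2\gamma T\le16\gamma T\log T$.
\end{proof}

For $T\ge k$ we have $k\le k^{3/8}T^{4/5}$, so Theorem~\ref{thm:uniform} gives \eqref{eq:target}. The condition $T\ge k$ is implicit in the original theorem, whose choice of $\gamma$ is at most $1$ only if $T\ge k^{15/8}c$. For arbitrary horizons, a term of order $kL$ is unavoidable (Appendix~\ref{app:examples}).

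\section{Conclusion}

We derived the regret guarantee of VRM by averaging one supermartingale over the restricted simplex. The curvature of $1/q$ pays for both the Newton step and the sampling noise, so the estimated costs need no concentration argument of their own. Dropping that argument shortens the proof and lowers the exponent of $T$ from $4/5$ to $3/4$. We do not claim that this exponent is optimal.

\begin{thebibliography}{9}

\bibitem[Blum \& Kalai(1999)]{blum1999}
Blum, A. and Kalai, A.
\newblock Universal portfolios with and without transaction costs.
\newblock \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Borsos et~al.(2018)]{borsos2018}
Borsos, Z., Krause, A., and Levy, K.~Y.
\newblock Online variance reduction for stochastic optimization.
\newblock In \emph{Conference on Learning Theory}, 2018. arXiv:1802.04715.

\bibitem[Borsos et~al.(2019)]{borsos2019}
Borsos, Z., Curi, S., Levy, K.~Y., and Krause, A.
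\newblock Online variance reduction with mixtures.
\newblock In \emph{International Conference on Machine Learning}, 2019. arXiv:1903.12416.

\bibitem[Cover(1991)]{cover1991}
Cover, T.~M.
\newblock Universal portfolios.
\newblock \emph{Mathematical Finance}, 1(1):1--29, 1991.

\bibitem[Hazan et~al.(2007)]{hazan2007}
Hazan, E., Agarwal, A., and Kale, S.
\newblock Logarithmic regret algorithms for online convex optimization.
\newblock \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Koolen et~al.(2016)]{koolen2016}
Koolen, W.~M., Gr\"unwald, P., and van Erven, T.
\newblock Combining adversarial guarantees and stochastic fast rates in online learning.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2016. arXiv:1605.06439.

\bibitem[Robbins(1970)]{robbins1970}
Robbins, H.
\newblock Statistical methods related to the law of the iterated logarithm.
\newblock \emph{Annals of Mathematical Statistics}, 41(5):1397--1409, 1970.

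\bibitem[van der Hoeven et~al.(2018)]{hoeven2018}
van der Hoeven, D., van Erven, T., and Kot{\l}owski, W.
\newblock The many faces of exponential weights in online learning.
\newblock In \emph{Conference on Learning Theory}, 2018. arXiv:1802.07543.

\bibitem[Wintenberger(2021)]{wintenberger2021}
Wintenberger, O.
\newblock Stochastic online convex optimization. Application to probabilistic time series forecasting.
\newblock arXiv:2102.00729, 2021.

\end{thebibliography}

\appendix

\section{Two Examples}\label{app:examples}

Neither example is needed for the proofs above.

\paragraph{The concentration step.} Let $D_i=\sum_t(\tilde\ell_t^2(i)-\ell_t^2(i))$, where $\tilde\ell_t^2(i)=\ell_t^2(i)\mathbf{1}\{I_t=i\}/w_t^\intercal p(i)$. The proof in the arXiv version of \citet{borsos2019} needs to bound the sum of $D_i$ over the set $\{i:D_i\ge0\}$. It takes this set to be $[n]$ without loss of generality and applies Freedman's inequality. However, the set depends on the whole run, and the two sums can be far apart.

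Suppose that all components are uniform, $\ell_t^2(i)=L$ for all $t,i$, and $n\ge2T$. If point $i$ is drawn $N_i$ times, then $D_i=L(nN_i-T)$. Thus $\sum_iD_i=0$, whereas
\[
\sum_i\max\{D_i,0\}\ge nLT-LT^2\ge nLT/2.
\]
This grows linearly in $T$, while the argument uses a bound of order $nL(\sqrt{T/\gamma}+1/\gamma)$. Lemma~\ref{lem:volume} avoids the issue by working with mixture weights rather than with individual points.

\paragraph{The first round.} Let $n=c=2$ and $p_1=\dots=p_{k-1}=(1,0)$. Take $\ell_1^2=(0,L)$ and $\ell_t=0$ for $t\ge2$. The uniform weights give $F_1(w_1)=k/2$, while $\min_uF_1(u)=F_1(e_k)=1/2$. Algorithm~\ref{alg:vrm} therefore has regret $(k-1)L/2$ for every horizon and every choice of parameters.

\end{document}
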